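# A short proof of weak convergence for an inertial KM-type extragradient scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

AlNemer, Ali and Kazmi proved that an inertial Krasnoselski–Mann (KM)-type extragradient scheme converges weakly to a common solution of a monotone Lipschitz variational inequality and a hierarchical fixed point problem for two nonexpansive mappings. They assume that some solution of the variational inequality is fixed by both mappings, and they restrict the step size, inertia and relaxation. We give a short, self-contained proof of their full theorem. A single nonnegative energy yields boundedness, square summability of the steps and convergence of the distance to each such solution. The proof does not need monotone inertial parameters, and it works under a weaker coupling inequality between inertia and relaxation. A planar example shows that convergence can fail whenever that inequality is strictly reversed.

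**MSC:** 47H09; 47H10; 47J25; 49J40

**Keywords:** Inertial KM-type scheme; Extragradient scheme; Hierarchical fixed point problem; Variational inequality; Lyapunov function

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex. The mappings $U,V:\mathcal C\to\mathcal C$ are nonexpansive, that is, $1$-Lipschitz, and their fixed point sets are written $\mathrm F(U)$ and $\mathrm F(V)$.

In 2006, Moudafi and Maingé [1] studied the hierarchical fixed point problem, which asks for $\bar u\in \mathrm F(U)$ with

$$\langle \bar u-V\bar u,\bar u-z\rangle\le 0,\quad\forall z\in \mathrm F(U).\tag{1.1}$$

We write $\Phi$ for its solution set. A year later, Moudafi [2] treated (1.1) by KM iteration of the mappings $\sigma_kV+(1-\sigma_k)U$.

The second problem of interest is the variational inequality for a mapping $h:\mathcal H\to\mathcal H$. Its solution set, Sol(VI), consists of the points $\bar u\in\mathcal C$ with

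$$\langle h\bar u,z-\bar u\rangle\ge0,\quad\forall z\in\mathcal C.\tag{1.2}$$

For monotone Lipschitz $h$, the standard method is the extragradient scheme of Korpelevich [3]. Nadezhkina and Takahashi [4] coupled it with a KM step.

Inertial schemes take each step from the extrapolated point $t_k=u_k+\eta_k(u_k-u_{k-1})$. Following the inertial proximal method of Alvarez and Attouch [5], inertial KM schemes were analyzed by Maingé [6] and by Boţ, Csetnek and Hendrich [7], and an inertial extragradient scheme by Dong, Lu and Yang [8]. In 2021, AlNemer, Ali and Kazmi [9] merged these constructions into scheme (3.1) below. For monotone Lipschitz $h$, and under the parameter conditions recalled in Corollary 3.2, they showed that its steps are square summable and that it converges weakly to a point of

$$\Gamma:=\mathrm{Sol(VI)}\cap\Phi\cap \mathrm F(V),$$

provided this set is nonempty.

The main difficulty is that inertia may increase the distance $\|u_k-q\|$ to a point $q\in\Gamma$. The proof in [9], following [5, 7], deals with this in three stages.

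1. An energy of the form $\|u_k-q\|^2-\eta_k\|u_{k-1}-q\|^2+\gamma_k\|u_k-u_{k-1}\|^2$ is shown to be nonincreasing. This uses the assumption that $\{\eta_k\}$ is nondecreasing.
2. Since the energy has a negative term, a separate argument bounds it from below. Square summability of the steps follows.
3. A lemma on second-order difference inequalities, proved by summing the positive parts of the increments of $\|u_k-q\|^2$, shows that $\|u_k-q\|$ converges.

The most economical earlier treatment known to us is that of Maulén, Fierro and Peypouquet [10, Lemma 2 and Theorem 4] for families of quasi-nonexpansive mappings. It avoids the auxiliary parameters of [7] but keeps all three stages. So does the analysis of Alves and Marcavillaca [11, Theorems 2.4 and 2.5].

In this paper, the three stages are replaced by one. We place the velocity term $\|u_k-u_{k-1}\|^2$ *inside* the positive part. This produces a nonincreasing energy that is nonnegative by definition and dominates a multiple of $\|u_k-q\|^2$ (Lemma 2.1). Positive parts go back to [5], and the one-step estimates are those of [7, 10]. Our contribution is this energy, which we have not seen elsewhere. The remaining ingredients are classical, and we include their proofs: Korpelevich's estimate [3], the monotonicity argument of Minty [12] and Browder [13], and Opial's argument [14].

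The shorter proof also gives more. The inertial parameters may vary arbitrarily in $[0,\eta]$, where $\eta<1$, and the relaxation parameters arbitrarily in $[\alpha,a]\subset(0,1)$, provided that

$$a\,\eta(1+\eta)<(1-a)(1-\eta)^2.\tag{1.3}$$

The hypotheses of [9] imply (1.3). The inequality itself is known for nondecreasing inertia; see [10, (18)] and [11]. Other inertial sequences have been treated under further conditions. Attouch and Cabot [15] impose a condition linking the parameters at different iterations, and Maulén, Roldán and Vega [16, Theorem 3.8] allow decreasing sequences whose excess over their limit is summable.

## 2 Preliminaries

We use three standard facts. Bounded sequences in $\mathcal H$ have weakly convergent subsequences. The set $\mathcal C$ is weakly closed. The metric projection $\mathcal P_{\mathcal C}$ satisfies

$$\langle x-\mathcal P_{\mathcal C}x,\mathcal P_{\mathcal C}x-z\rangle\ge0,\quad\forall x\in\mathcal H,\ z\in\mathcal C.\tag{2.1}$$

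We write $[s]_+:=\max\{s,0\}$. Expanding the squares gives, for $x,y\in\mathcal H$ and $s\in\mathbb R$,

$$\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2.\tag{2.2}$$

**Definition 2.1** A mapping $B$ from a subset of $\mathcal H$ into $\mathcal H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y$ in its domain.

By the Cauchy–Schwarz inequality, $I-U$ and $I-V$ are monotone on $\mathcal C$.

The first lemma contains the whole analysis of inertia.

**Lemma 2.1** *Let $0\le\eta_k\le\eta<1$, and let $\nu>0$ satisfy $\varepsilon:=\nu(1-\eta)^2-\eta(1+\eta)>0$. Let $\{u_k\}_{k\ge0}\subset\mathcal H$, put $t_k:=u_k+\eta_k(u_k-u_{k-1})$, and suppose that $q\in\mathcal H$ satisfies*

$$\|u_{k+1}-q\|^2+\nu\|u_{k+1}-t_k\|^2\le\|t_k-q\|^2,\quad\forall k\ge1.\tag{2.3}$$

*Then $\sum_{k}\|u_{k+1}-u_k\|^2<\infty$, and $\|u_k-q\|$ has a finite limit.*

*Proof* Put $\phi_k:=\|u_k-q\|^2$, $D_k:=\|u_k-u_{k-1}\|^2$, $\kappa:=\nu(1-\eta)$ and

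$$p_k:=\bigl[\phi_k-\phi_{k-1}+(\kappa+1+\eta)D_k\bigr]_+,\qquad E_k:=(1-\eta)\phi_k+\eta p_k.$$

Identity (2.2) with $s=-\eta_k$ gives

$$\|t_k-q\|^2=\phi_k+\eta_k\bigl(\phi_k-\phi_{k-1}+(1+\eta_k)D_k\bigr).$$

Since $u_{k+1}-u_k=\eta_k(u_k-u_{k-1})+(1-\eta_k)\frac{u_{k+1}-t_k}{1-\eta_k}$ and $\frac{\kappa}{1-\eta_k}\le\nu$, convexity of $\|\cdot\|^2$ gives

$$\kappa D_{k+1}\le\kappa\eta_kD_k+\nu\|u_{k+1}-t_k\|^2.$$

Inserting these two relations into (2.3), we get

$$\phi_{k+1}-\phi_k+\kappa D_{k+1}\le\eta_k\bigl(\phi_k-\phi_{k-1}+(\kappa+1+\eta_k)D_k\bigr)\le\eta p_k.\tag{2.4}$$

Add $(1+\eta)D_{k+1}$ to both ends of (2.4) and take positive parts. The right side is nonnegative, so

$$p_{k+1}\le\eta p_k+(1+\eta)D_{k+1}.\tag{2.5}$$

Now $(1-\eta)$ times (2.4) plus $\eta$ times (2.5) reads

$$E_{k+1}+\varepsilon D_{k+1}\le E_k.\tag{2.6}$$

As $E_k\ge(1-\eta)\phi_k\ge0$, it follows that $E_k$ converges, $\sum_kD_k<\infty$ and $\{\phi_k\}$ is bounded. Hence $|\phi_k-\phi_{k-1}|\le\sqrt{D_k}\,(\sqrt{\phi_k}+\sqrt{\phi_{k-1}})\to0$. Thus $p_k\to0$, and $\phi_k=(E_k-\eta p_k)/(1-\eta)$ converges. □

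The second lemma is Minty's argument. It will serve for $h$, $I-U$ and $I-V$ alike.

**Lemma 2.2** (cf. [12, 13]) *Let $B:\mathcal C\to\mathcal H$ be monotone and continuous. Suppose that $\{x_i\}\subset\mathcal C$ converges weakly to $x$ and that $\liminf_i\langle Bx_i,z-x_i\rangle\ge0$ for every $z\in\mathcal C$. Then $x\in\mathcal C$, and $\langle Bx,z-x\rangle\ge0$ for every $z\in\mathcal C$.*

*Proof* Weak closedness gives $x\in\mathcal C$. For $z\in\mathcal C$, monotonicity gives

$$\langle Bz,z-x\rangle=\lim_i\langle Bz,z-x_i\rangle\ge\liminf_i\langle Bx_i,z-x_i\rangle\ge0.$$

Replace $z$ by $x+s(z-x)$ with $0<s<1$, divide by $s$, and let $s\to0$. □

## 3 Weak convergence theorem

The scheme is that of [9, (3.1)], where the subscripts printed as $n$ are to be read as $k$.

**Scheme** Starting from any $u_0,u_1\in\mathcal H$, compute for $k\ge1$

$$\left.\begin{aligned}
t_k&=u_k+\eta_k(u_k-u_{k-1}),\\
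v_k&=\mathcal P_{\mathcal C}(t_k-\mu ht_k),\\
w_k&=\mathcal P_{\mathcal C}(t_k-\mu hv_k),\\
y_k&=\sigma_kVw_k+(1-\sigma_k)Uw_k,\\
u_{k+1}&=(1-\alpha_k)t_k+\alpha_ky_k.
\end{aligned}\right\}\tag{3.1}$$

Here $L>0$ is a Lipschitz constant of $h$, and

$$0<\mu<1/L,\qquad 0\le\eta_k\le\eta<1,\qquad 0<c\le\sigma_k\le d<1,\qquad \alpha_k\ge\alpha>0.\tag{3.2}$$

**Theorem 3.1** *Suppose that $U,V:\mathcal C\to\mathcal C$ are nonexpansive, $h:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, and $\Gamma\neq\emptyset$. Let $\{u_k\}$ be given by (3.1)–(3.2), with $\alpha_k\le a$ for all $k$, where $a\in(0,1)$ satisfies (1.3). Then*

(a) $\sum_{k=1}^\infty\|u_{k+1}-u_k\|^2<\infty$;

(b) *$\{u_k\}$ converges weakly to a point of $\Gamma$.*

*Proof* A common fixed point of $U$ and $V$ makes the left side of (1.1) vanish, and $\Phi\subset\mathrm F(U)$ by definition. Therefore

$$\Gamma=\mathrm{Sol(VI)}\cap\mathrm F(U)\cap\mathrm F(V).\tag{3.3}$$

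(a) Fix $q\in\Gamma$ and put $r_k:=\|t_k-v_k\|^2+\|v_k-w_k\|^2$. Apply (2.1) to the projection defining $v_k$ with $z=w_k$, and to the one defining $w_k$ with $z=q$. This gives Korpelevich's estimate:

$$\begin{aligned}
\|t_k-q\|^2-\|w_k-q\|^2&=r_k+2\langle t_k-v_k,v_k-w_k\rangle+2\langle t_k-w_k,w_k-q\rangle\\
&\ge r_k+2\mu\langle ht_k,v_k-w_k\rangle+2\mu\langle hv_k,w_k-q\rangle\\
&=r_k+2\mu\langle ht_k-hv_k,v_k-w_k\rangle+2\mu\langle hv_k,v_k-q\rangle\\
&\ge(1-\mu L)r_k.
\end{aligned}$$

The last step uses $2\|ht_k-hv_k\|\,\|v_k-w_k\|\le Lr_k$ and $\langle hv_k,v_k-q\rangle\ge\langle hq,v_k-q\rangle\ge0$.

Both $Uw_k$ and $Vw_k$ lie within distance $\|w_k-q\|$ of $q$. So (2.2), applied to $y_k-q$, yields

$$(1-\mu L)r_k+c(1-d)\|Vw_k-Uw_k\|^2\le\|t_k-q\|^2-\|y_k-q\|^2.\tag{3.4}$$

In particular, $\|y_k-q\|\le\|t_k-q\|$. By (2.2) again, and since $u_{k+1}-t_k=\alpha_k(y_k-t_k)$,

$$\|u_{k+1}-q\|^2\le\|t_k-q\|^2-\frac{1-\alpha_k}{\alpha_k}\|u_{k+1}-t_k\|^2.$$

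Thus (2.3) holds with $\nu=(1-a)/a$, and (1.3) says that $\varepsilon>0$. Lemma 2.1 proves (a). It also shows that $\|u_k-q\|$ converges for every $q\in\Gamma$, so $\{u_k\}$ is bounded.

(b) By (a), $t_k-u_k\to0$ and $\|y_k-t_k\|\le\|u_{k+1}-t_k\|/\alpha\to0$. As $\{t_k\}$ is bounded, the right side of (3.4) tends to $0$. Hence $r_k\to0$ and $Vw_k-Uw_k\to0$. Since $y_k$ lies on the segment from $Uw_k$ to $Vw_k$, each of

$$t_k,\quad v_k,\quad w_k,\quad Uw_k,\quad Vw_k$$

differs from $u_k$ by a sequence tending to $0$ in norm. Consequently $(I-U)w_k\to0$ and $(I-V)w_k\to0$. Moreover, for each $z\in\mathcal C$, (2.1) gives

$$\langle hv_k,z-v_k\rangle\ge\bigl\langle hv_k-ht_k+\mu^{-1}(t_k-v_k),\,z-v_k\bigr\rangle\to0.$$

Let $\bar u$ be the weak limit of a subsequence $\{u_{k_i}\}$. Lemma 2.2 with $B=h$ and $x_i=v_{k_i}$ gives $\bar u\in\mathrm{Sol(VI)}$. With $B=I-U$, $x_i=w_{k_i}$ and $z=U\bar u$, it gives $-\|\bar u-U\bar u\|^2\ge0$. So $U\bar u=\bar u$, and likewise $V\bar u=\bar u$. By (3.3), $\bar u\in\Gamma$.

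We finish as Opial [14] does. If $\bar u$ and $u'$ are weak subsequential limits, then both lie in $\Gamma$, so

$$2\langle u_k,\bar u-u'\rangle=\|u_k-u'\|^2-\|u_k-\bar u\|^2+\|\bar u\|^2-\|u'\|^2$$

converges. Passing to the two subsequences gives $\langle\bar u,\bar u-u'\rangle=\langle u',\bar u-u'\rangle$, that is, $\bar u=u'$. The bounded sequence $\{u_k\}$ has exactly one weak subsequential limit, and so converges weakly to it. □

The theorem of AlNemer, Ali and Kazmi follows on its entire parameter range.

**Corollary 3.2** ([9, Theorem 3.1]) *Let $U,V,h,\Gamma$ be as in Theorem 3.1, and let $\{u_k\}$ be given by (3.1)–(3.2), with $\{\eta_k\}$ nondecreasing and $\eta_1=0$. Suppose that $\sigma,\delta>0$ satisfy*

$$\delta>\frac{\eta^2(1+\eta)+\eta\sigma}{1-\eta^2},\qquad \alpha_k\le\frac{\delta-\eta[\eta(1+\eta)+\eta\delta+\sigma]}{\delta[1+\eta(1+\eta)+\eta\delta+\sigma]},\quad\forall k\ge1.$$

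*Then (a) and (b) hold.*

*Proof* Let $a$ be the displayed upper bound for $\alpha_k$, so that $0<\alpha\le a<1$. Rearranging its definition and applying the Cauchy–Schwarz inequality in $\mathbb R^2$, we find

$$1-a=\bigl(\eta(1+\eta)+\eta\delta+\sigma\bigr)\Bigl(a+\frac\eta\delta\Bigr)>\Bigl(\sqrt{a\eta(1+\eta)}+\eta\Bigr)^2.$$

The inequality is strict because $\sigma a>0$. Hence $\sqrt{a\eta(1+\eta)}<\sqrt{1-a}-\eta\le(1-\eta)\sqrt{1-a}$. Squaring gives (1.3), and Theorem 3.1 applies. □

*Remark 3.3* Neither the monotonicity of $\{\eta_k\}$ nor the condition $\eta_1=0$ was used. They can therefore be dropped in the following special cases too.

(i) For $\mathcal C=\mathcal H$, $h=0$ and $V=U$, scheme (3.1) is the inertial KM scheme of [7]. If $\mathrm F(U)\ne\emptyset$ and (1.3) holds, it converges weakly to a fixed point for arbitrary $\eta_k\in[0,\eta]\subset[0,1)$ and $\alpha_k\in[\alpha,a]\subset(0,1)$.

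(ii) In (i), take $\alpha_k=a=\frac12$ and $U=2J-I$, where $J$ is the resolvent of a maximal monotone operator that has a zero. The scheme becomes $u_{k+1}=Jt_k$, the method of [5] with a constant step, and (1.3) becomes $\eta<\frac13$.

## 4 Example

Cortild and Peypouquet [17, Sect. 3.2] tested the tightness of (1.3) numerically, using rotations of the plane. With scaled rotations the calculation can be done exactly. This section is not needed for the proof above.

*Example 4.1* Let $a,\eta\in(0,1)$ satisfy $a\eta(1+\eta)>(1-a)(1-\eta)^2$. Take $\mathcal H=\mathcal C=\mathbb C$, viewed as a real plane, with $h=0$, $\alpha_k=a$ and $\eta_k=\eta$. Then there are a linear contraction $U=V$ and starting points for which $\Gamma=\{0\}$, while both conclusions of Theorem 3.1 fail.

*Proof* Let $|\zeta|=1$ with $\zeta\ne1$. Put $D:=|\zeta-1|^2$ and $\tau:=1+\eta(1-\zeta^{-1})$. Then

$$|\tau|^2=1+\eta(1+\eta)D,\qquad|\zeta-\tau|^2=D|\zeta-\eta|^2=D\bigl((1-\eta)^2+\eta D\bigr).$$

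Define $\lambda\in\mathbb C$ by $\zeta=(1-a)\tau+a\lambda\tau$, and let $\nu:=(1-a)/a$. By (2.2),

$$a(1-|\lambda|^2)|\tau|^2=|\tau|^2-1-\nu|\zeta-\tau|^2=D\bigl(\eta(1+\eta)-\nu(1-\eta)^2-\nu\eta D\bigr).$$

Choose $\zeta$ so close to $1$ that the right side is positive. Then $|\lambda|<1$, so $Uz=Vz:=\lambda z$ is a contraction and $\Gamma=\{0\}$. From $u_0=1$ and $u_1=\zeta$, induction gives $t_k=\tau\zeta^k$ and $u_{k+1}=\zeta^{k+1}$. Thus $|u_{k+1}-u_k|^2=D>0$ for all $k$. So (a) fails, and so does (b), since weak and norm convergence agree in the plane. □

For a concrete instance, $a=\frac45$, $\eta=\frac12$ and $\lambda=\frac{3i}{4}$ produce the periodic orbit $1,i,-1,-i,1,\dots$.

**Concluding remark 4.1** The theorem of [9] rests on two inequalities, (2.6) for the inertia and (3.4) for the mappings. No separate lower bound for the energy, second-order difference lemma or maximal monotonicity theorem is required. The verification of the hierarchical condition in [9, (3.33)–(3.42)] reduces to the set identity (3.3). Theorem 3.1 and Example 4.1 cover the two strict sides of (1.3), and we make no claim about the case of equality.
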